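# A Nash–Kuiper theorem for noiseless differential games with non-vanishing externalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider deterministic games of $N\ge2$ players on $\mathbb R^d$, $(N,d)\ne(2,1)$, with quadratic control costs. The running costs and the gradients of the final costs are bounded and uniformly continuous. We suppose that the gradient of each final cost with respect to the other players is bounded away from zero. We prove that the Nash system has infinitely many $C^1$ solutions on every bounded time interval, and we characterize their uniform limits among the functions with the same regularity and non-degeneracy. In the model of Gangbo and Święch on the torus, with analytic data and a non-constant final interaction, we show that $C^1$ solutions of the Nash system need not converge to the solution of the master equation, however short the horizon.

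## Introduction

The master equation is meant to describe the feedback equilibria of a game with many players. With independent noises and smooth monotone data, this is a theorem of Cardaliaguet, Delarue, Lasry and Lions [7]. Without noise, the master equation has been solved for short times by Gangbo and Święch [14], Bessi [2] and Mayorga [18], and for all times, under displacement convexity, by Gangbo and Mészáros [13]. Much less is known about the finite games that it should approximate. The difficulty begins with the existence of their equilibria.

Let $x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$ be the positions of the players, and let $t\in[0,T]$ be the time left to play. Player $i$ steers the $i$-th component of a curve $X$ with $X(0)=x$, and pays
$$J^i(X)=\int_0^t\Big[\tfrac12|\dot X_i(s)|^2+f^i(t-s,X(s))\Big]ds+g^i(X(t)).\tag{1}$$
Writing $D_j$ for the gradient in $x_j$, the Nash system is
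$$\partial_tv^i+\tfrac12|D_iv^i|^2+\sum_{j\ne i}D_jv^j\cdot D_jv^i=f^i,\qquad v^i(0,\cdot)=g^i,\qquad i=1,\dots,N.\tag{2}$$
If $v$ is a $C^1$ solution, the feedbacks $-D_iv^i$ form a Nash equilibrium from every initial time and position, that is, a Markov perfect equilibrium (lemma 1.1).

System (2) is in general not hyperbolic ([3], [5]). For $N=2$, its characteristic speeds relative to the equilibrium flow are the square roots of $(D_2v^1\cdot\xi_2)(D_1v^2\cdot\xi_1)$. They are non-real for some $\xi$ as soon as each player is affected by the other, and one then expects the Cauchy problem to be ill posed in Sobolev spaces [19]. We shall see that, in the class $C^1$, this same condition produces solutions.

Let $\mathcal C$ be the space of the $C^1$ maps $v:[0,T]\times(\mathbb R^d)^N\to\mathbb R^N$ whose first derivatives are bounded and uniformly continuous.

**Theorem 1.** *Let $N\ge2$, $d\ge1$, $(N,d)\ne(2,1)$, and let $T>0$ be arbitrary. Let $g$ be of class $C^1$, and let $f$ and $Dg$ be bounded and uniformly continuous. Suppose that*
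$$\inf_x\sum_{j\ne i}|D_jg^i(x)|>0\qquad\text{for all }i.\tag{3}$$

*1) Problem (2) has infinitely many solutions in $\mathcal C$.*

*2) Let $v\in\mathcal C$ satisfy $v(0,\cdot)=g$ and $\inf_{t,x}\sum_{j\ne i}|D_jv^i|>0$ for all $i$. Then $v$ is a uniform limit of solutions of (2) in $\mathcal C$ if and only if, at every point,*
$$\partial_t(\ell\cdot v)+\sum_{j=1}^N\frac{|D_j(\ell\cdot v)|^2}{2\ell_j}\ \ge\ \ell\cdot f\qquad\text{for all }\ell\in(0,\infty)^N.\tag{4}$$

Inequality (4) says that $\ell\cdot v$ is a supersolution of the Hamilton–Jacobi equation of a planner who gives weight $\ell_i$ to player $i$. It contains no incentive constraint. Thus point 2) is a folk theorem for continuous, memoryless strategies on a finite horizon. Hypothesis (3) cannot simply be dropped, as we show at the end of section 4.

To pass to mean field games, set $\mu_x=\frac1N\sum_j\delta_{x_j}$ and
$$f^i(x)=F(x_i,\mu_x),\qquad g^i(x)=G(x_i,\mu_x).\tag{5}$$
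For a function $V(t,q,\mu)$ on $[0,T]\times\mathbb R^d\times\mathcal P_2(\mathbb R^d)$, let $\nabla V$ be the gradient in $q$ and $\partial_\mu V$ the Lions derivative. Consider the inequality
$$\partial_tV+\alpha(q)\cdot\nabla V+\int\partial_\mu V(t,q,\mu)(y)\cdot\alpha(y)\,d\mu(y)\ \ge\ \tfrac12|\alpha(q)|^2+F(q,\mu).\tag{6}$$
The master equation is the case of equality with $\alpha=\nabla V(t,\cdot,\mu)$.

**Corollary 2.** *Let $F$, $\partial_tV$, $\nabla V$ and $\partial_\mu V$ be bounded and uniformly continuous, with $V(0,\cdot,\cdot)=G$ and $\inf|\partial_\mu V|>0$. Suppose that for each $(t,\mu)$ some vector field $\alpha$ satisfies (6) for all $q$. Then, for all $N\ge3$ and $\varepsilon>0$, problem (2), (5) has a solution $v\in\mathcal C$ with $|v^i(t,x)-V(t,x_i,\mu_x)|\le\varepsilon$ for all $i,t,x$.*

For example, let $F=0$ and $G=\int c\cdot y\,d\mu(y)$ with $c\neq0$. The master equation is solved by $V=G$, and in the mean field equilibrium nobody moves. The cost of full cooperation is $G-\frac12|c|^2t$, which satisfies (6) with $\alpha=c$. Both functions are limits of exact solutions of (2).

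Condition (3) fails for periodic costs. However, our construction can be localized (proposition 4.1), and it then applies to the model of [14] and [2]. In that model
$$F=-\phi*\mu,\qquad G=U^0+U^1*\mu,\tag{7}$$
where $\phi,U^0,U^1$ are functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $\phi$ and $U^1$ are even.

**Theorem 3.** *Let $\phi,U^0,U^1$ be real analytic, with $U^1$ not constant. There are $T,\kappa>0$ such that, for every $N\ge3$, problem (2), (5), (7) has two $C^1$ solutions $\bar v^N,v^N$ on $[0,T]\times(\mathbb T^d)^N$ which satisfy, at some point $\bar x^N$,*
$$\bar v^{N,i}(t,\bar x^N)-v^{N,i}(t,\bar x^N)\ge\kappa t-\tfrac1N\qquad\text{for all }i\text{ and all }t\in[0,T].$$

Hence at no time $t\in(0,T]$ do both sequences converge uniformly to the solution of the master equation. Without noise, classical solvability of both equations is not enough for the convergence theorem of [7].

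The proofs use convex integration. If a player departs by $\delta$ from her best reply, she loses an amount of order $\delta^2$, while the costs of the others change at order $\delta$. A small travelling wave in her feedback can therefore cancel an error in their equations, leaving a much smaller error in her own. To remove large errors, we first add oscillations which, on a suitable set, make every player but one very sensitive to a neighbour.

We now discuss earlier work. The well-posedness of (2) is described as widely open in [13]. Cirant, Jackson and Redaelli [10] point out the same gap, and avoid it by letting the noise vanish slowly as $N\to\infty$. Fischer and Silva [12] prove convergence for equilibria in which each player observes only her own state. The existence results for (2) that we know of concern linear-quadratic games, analytic data on short intervals, or a one-dimensional state ([4], [8]; see the survey [3]). Folk theorems are known for strategies with memory ([21], [6]), and multiple Markov equilibria are known in scalar games with infinite horizon [22].

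Our iteration follows Nash [20] and Kuiper [17], and section 2 is a version of Gromov's convex hull extensions [15]. Phases carried by a flow, and oscillations separated in time with a temporal corrector, are familiar from fluid and transport equations ([11], [9]). The wave of lemma 3.1 is an instance of Stokes drift. The contrast between second order losses and first order externalities appears in Akerlof and Yellen [1], and Kamada and Kandori [16] use it to sustain cooperation before a deadline.

The feedbacks we obtain are only continuous, and we do not know whether they can be made Lipschitz. Their trajectories need not be unique, but the equilibrium property holds along every one of them.

Section 1 fixes the notation. Section 2 reduces the construction of approximate solutions to a question about matrices, which we answer in section 3. Section 4 proves theorem 1, and section 5 proves corollary 2 and theorem 3.

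## §1. Preliminaries and notation

We set $\Sigma=[0,T]\times(\mathbb R^d)^N$ and write $z=(t,x)$. "Periodic" means $\mathbb Z^{Nd}$-periodic in $x$. Inequalities in $\mathbb R^N$ are componentwise, $\mathbf e_1,\dots,\mathbf e_N$ is the canonical basis, and $\mathbf 1=\sum_i\mathbf e_i$.

Let $\mathbb M$ be the space of the arrays $P=(P_{ij})_{i,j\le N}$ with $P_{ij}\in\mathbb R^d$, so that $Dv=(D_jv^i)\in\mathbb M$. An array acts on $\gamma\in(\mathbb R^d)^N$ by $(P\gamma)_i=\sum_jP_{ij}\cdot\gamma_j$. For $E\in\mathbb R^N$, $\gamma\in(\mathbb R^d)^N$ and $P\in\mathbb M$ we use the norms
$$|E|=\max_i|E_i|,\qquad|\gamma|=\max_j|\gamma_j|,\qquad|P|=\max_i\sum_j|P_{ij}|.$$
Open balls are denoted by $B(\cdot,\cdot)$. An operator on $(\mathbb R^d)^N$ is *block diagonal* if it acts on each component separately.

Let $p(P)=(P_{11},\dots,P_{NN})$, and let $A(P)$ be $P$ with its diagonal replaced by zero. We define three vectors of $\mathbb R^N$:
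$$L(\beta)=\big(\tfrac12|\beta_i|^2\big)_i,\qquad H(P)=L(p(P))+A(P)p(P),\qquad\Gamma(P,\beta)=L(\beta)-A(P)\beta.$$
The equation in (2) reads $E_f(v)=0$, where
$$E_f(v)=\partial_tv+H(Dv)-f.$$
The vector $\Gamma(P,\beta)$ is the extra cost per unit time when the players move with velocity $-p(P)-\beta$ instead of $-p(P)$. Expanding the squares, we get
$$\Gamma(P,\alpha-p(P))=L(\alpha)-P\alpha+H(P),\tag{1.1}$$
$$\tfrac12\Gamma(P,\beta+\gamma)+\tfrac12\Gamma(P,\beta-\gamma)=\Gamma(P,\beta)+L(\gamma).\tag{1.2}$$
We shall need three open sets:
$$\mathcal N=\{P:\text{no row of }A(P)\text{ vanishes}\},$$
$$\mathcal F=\{(E,P)\in\mathbb R^N\times\mathcal N:\ E>\Gamma(P,\beta)\text{ for some }\beta\},\qquad\mathcal N_0=\{P:(0,P)\in\mathcal F\}.$$

We recall the verification argument, which needs no more than $C^1$ regularity.

**Lemma 1.1.** *Let $v\in\mathcal C$ solve (2). Let $X\in H^1([0,t],(\mathbb R^d)^N)$ satisfy $X(0)=x$ and $\dot X_j(s)=-D_jv^j(t-s,X(s))$ for all $j\ne i$. Then*
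$$J^i(X)=v^i(t,x)+\tfrac12\int_0^t|\dot X_i(s)+D_iv^i(t-s,X(s))|^2ds.$$

**Proof.** By (2), $\frac d{ds}v^i(t-s,X(s))=\frac12|D_iv^i|^2+D_iv^i\cdot\dot X_i-f^i$. Integrate and complete the square. ∎

By Peano's theorem, such curves exist for every choice of $X_i$, and also when player $i$ follows her feedback.

A *box* in $\mathbb T^m$ is a product of $m$ closed arcs with lengths in $(0,1)$. Given disjoint boxes and $a'\in\mathbb R^m$, cutting off affine functions gives $w\in C^\infty(\mathbb T^m)$ with $\nabla w=a'$ on the boxes. We need two further constructions.

**Lemma 1.2.** *1) Let $j\le N$ and $\eta>0$. There are $h\in C^\infty(\mathbb T^N)$ and finitely many boxes, with pairwise disjoint projections on the $j$-th circle, such that $\partial_jh=1$ outside the boxes and $|\partial_lh|\le\eta$ everywhere for $l\ne j$.*

*2) Let $m\ge2$, and let finitely many disjoint boxes in $\mathbb T^m$ be given. Let $a,a'\in\mathbb R^m$ with $a\ne0$ and $a+a'\ne0$. There is a smooth family $w_s\in C^\infty(\mathbb T^m)$, $s\in[0,1]$, such that $w_0=0$, $\nabla w_1=a'$ on the boxes, and $a+\nabla w_s$ never vanishes.*

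**Proof.** For 1), let $y'$ denote the variables other than $y_j$. Take a finite partition of unity $\psi_n(y')$ supported in boxes, and functions $b_n(y_j)$ of integral $1$ supported in disjoint arcs. The function $1-\sum_nb_n(y_j)\psi_n(y')$ has zero mean in $y_j$, so it equals $\partial_jh_0$ for some $h_0\in C^\infty(\mathbb T^N)$. Set $h(y)=h_0(My_j,y')/M$ with $M$ a large integer.

For 2), write the boxes as $y_n+C_n$, with $C_n\subset\mathbb R^m$ centred at the origin, and regard $a,a'$ as row vectors. Since $m\ge2$, there is a matrix $\Lambda$ of positive determinant with $a\Lambda=a+a'$. There is also a column vector $u$ with $au=1$ which is parallel to no non-zero vector of the countable sets $y_n-y_{n'}+\mathbb Z^m$. The lines $y_n+\mathbb Ru$ then project injectively to $\mathbb T^m$, with disjoint images.

Let $\Lambda_s$ be a smooth path of invertible matrices made of three pieces. The first goes from $I$ to $\varepsilon I$ through scalar matrices. The second is $\varepsilon$ times a fixed path from $I$ to $\Lambda$. The third is $(\varepsilon I+r\,ua)\Lambda$ for $0\le r\le1-\varepsilon$. At the end, $a\Lambda_1=a+a'$.

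Along the first piece, the sets $y_n+\Lambda_sC_n$ stay inside the original boxes. Along the other two, they stay within $O(\varepsilon)$ of fixed segments of the lines above. Thus, for small $\varepsilon$, the maps $y_n+\xi\mapsto y_n+\Lambda_s\xi$ form an isotopy of embeddings of a neighbourhood of the boxes in $\mathbb T^m$. We cut off its velocity field and integrate, obtaining diffeomorphisms $\Psi_s$ of $\mathbb T^m$ which agree with it on the boxes. Lift them to $\mathbb R^m$, starting from $\Psi_0=\mathrm{id}$. Then $w_s=a(\Psi_s-\mathrm{id})$ is periodic and $a+\nabla w_s=aD\Psi_s\ne0$. On the boxes, $a+\nabla w_1=a\Lambda_1=a+a'$. ∎

## §2. Fast oscillations

**Definitions.** A *wave* consists of a vector $\zeta\in(\mathbb R^d)^N$ and of
$$e_s\in\mathbb R^N,\qquad c_s\in(\mathbb R^d)^N,\qquad W_s\in C^\infty(\mathbb T^N,\mathbb R^N),$$
depending smoothly on $s\in[0,1]$, with $e_0=0$ and $W_0=0$. Its *endpoint* is $e_1$. We set $Q_{il}(s,y)=\partial_lW_s^i(y)\,\zeta_l$. The *values* of the wave at $P\in\mathbb M$ are the pairs
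$$\big(e_s+H(P+Q)-H(P)-Qc_s,\ P+Q\big),\qquad(s,y)\in[0,1]\times\mathbb T^N.\tag{2.1}$$
They form a compact set which contains $(0,P)$. Formula (2.1) gives the error and the gradient obtained when a profile $W_s$, travelling with velocity $c_s$, is added to a function with error $e_s$ and gradient $P$.

We shall carry along a parameter $\omega$ in a Euclidean space. An open set $\mathcal O$ of triples $(\omega,E,P)$ is *centred* if each fibre $\{E:(\omega,E,P)\in\mathcal O\}$ is either empty or a convex set containing $0$. A wave is *admissible* at $(\omega,P)$ if $(\omega,E',P')\in\mathcal O$ for all its values $(E',P')$ at $P$. We let $\mathcal O^+$ be the set of the $(\omega,E,P)$ such that $E$ is a convex combination of endpoints of waves admissible at $(\omega,P)$.

**Lemma 2.1.** *Let $\mathcal O$ be open and centred. Then $\mathcal O^+$ is open, centred and contains $\mathcal O$.*

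*If $K\subset\mathcal O^+$ is compact, there are finitely many waves, indexed by $a$, and smooth compactly supported functions $\vartheta_a(\omega,E,P)\ge0$, with the following properties. Wave $a$ is admissible at every point of $\operatorname{supp}\vartheta_a$. Moreover, $\sum_a\vartheta_a\le1$ everywhere, and in a neighbourhood of $K$*
$$\sum_a\vartheta_a=1,\qquad\sum_a\vartheta_ae_1^a=E.$$

**Proof.** The waves with $W_s=0$ and $e_s=sE$ show that $\mathcal O\subset\mathcal O^+$. If some wave is admissible at $(\omega,P)$, then $(\omega,0,P)\in\mathcal O$. Hence the non-empty fibres of $\mathcal O^+$ contain $0$, and they are convex by definition.

Admissibility survives small changes of $(\omega,P)$. It also survives the replacement of $e_s$ by $e_s+sE'$ with $E'$ small, so the set of the endpoints is open. Thus, if $(\omega,E,P)\in\mathcal O^+$, then $E$ is interior to the convex hull of finitely many endpoints. The corresponding waves remain admissible nearby. Vectors near $E$ are convex combinations of these endpoints, with positive coefficients which can be chosen to be affine functions. This shows that $\mathcal O^+$ is open, and a partition of unity gives the $\vartheta_a$. ∎

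In the rest of this section, $v\in\mathcal C$, the maps $f$ and $\omega$ are bounded and uniformly continuous on $\Sigma$, and $\Omega\subset\Sigma$ is a set outside which $E_f(v)=0$. We denote by $K(v)$ the closure of the image of $\Omega$ under $(\omega,E_f(v),Dv)$, which is compact.

We say that $v'\in\mathcal C$ is an *$\varepsilon$-modification* of $v$ if $|v'-v|\le\varepsilon$, and if $v'=v$ both at $t=0$ and in a neighbourhood of $\Sigma\setminus\Omega$. When $f$, $\omega$ and the first derivatives of $v$ are periodic, we also require $v'-v$ to be periodic.

**Lemma 2.2.** *Let $\mathcal O$ be open and centred, and let $K(v)\subset\mathcal O^+$. For every $\varepsilon>0$ there is an $\varepsilon$-modification $v'$ of $v$ with $K(v')\subset\mathcal O$.*

**Proof.** Apply lemma 2.1 to $K(v)$. After a small perturbation, we may suppose that the vectors $\zeta^a$ are rational. Let $K^*$ be the set of the triples $(\omega,E',P')$ such that, for some $a$ and some $(\omega,E,P)\in\operatorname{supp}\vartheta_a$, the pair $(E',P')$ is a value of wave $a$ at $P$. It is a compact subset of $\mathcal O$.

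**Step 1.** We give each wave its own time slot. Let $\eta>0$ be small. The constants in $O(\eta)$ below depend only on the waves and on $K(v)$.

By mollification, we find a map $\tilde J=(\tilde\omega,\tilde E,\tilde P)$, with bounded derivatives of all orders, whose Euclidean distance from $(\omega,E_f(v),Dv)$ is at most $\eta/2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. With $|\cdot|_2$ the Euclidean norm, set $\Theta_0=0$ and
$$\Theta_a(z)=\chi\big(|\tilde E(z)|_2/\eta\big)\sum_{a'\le a}\vartheta_{a'}(\tilde J(z)),\qquad s_a(z,\sigma)=\chi\Big(\frac{\sigma-\Theta_{a-1}(z)}\eta\Big)\chi\Big(\frac{\Theta_a(z)-\sigma}\eta\Big)$$
for $\sigma\in[0,1]$. The $s_a$ vanish near $\sigma=0$ and $\sigma=1$, and we extend them periodically in $\sigma$.

At each $(z,\sigma)$ at most one $s_a$ is non-zero, and in that case $\tilde J(z)\in\operatorname{supp}\vartheta_a$. All the $s_a$ vanish where $|E_f(v)|_2<\eta/2$. Finally, $s_a=1$ on $[\Theta_{a-1}+2\eta,\Theta_a-2\eta]$ and $s_a=0$ outside $[\Theta_{a-1},\Theta_a]$. Therefore, if we set $e(z,\sigma)=\sum_ae^a_{s_a(z,\sigma)}$, then
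$$\bar e(z):=\int_0^1e(z,\sigma)\,d\sigma=E_f(v)(z)+O(\eta)\qquad\text{on }\Omega.\tag{2.2}$$

**Step 2.** For $1\ll\nu\ll\lambda$, and with $\{\cdot\}$ the fractional part, we define
$$y_l^a(z)=\lambda\,\zeta_l^a\cdot\Big(x_l-\frac1\nu\int_0^{\{\nu t\}}\big(c^a_{s_a(z,\sigma)}\big)_l\,d\sigma\Big),$$
$$v'(z)=v(z)+\frac1\nu\int_0^{\nu t}\big(e(z,\sigma)-\bar e(z)\big)d\sigma+\frac1\lambda\sum_aW^a_{s_a(z,\nu t)}\big(y^a(z)\big).$$
The phases $y^a$ jump when $\nu t\in\mathbb Z$, but the last sum vanishes near these times. The integral in the formula for $v'$ is periodic in its upper limit. Hence $v'-v$ is smooth, has bounded derivatives, and is $O(1/\nu+1/\lambda)$. It vanishes at $t=0$ and where $|E_f(v)|_2<\eta/2$. Choosing $\lambda$ so that the $\lambda\zeta^a$ have integer coordinates, we also get the required periodicity.

Let $Q^a$ and $c^a$ be evaluated at $s=s_a(z,\nu t)$ and $y=y^a(z)$. Differentiating, we find
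$$Dv'=Dv+\sum_aQ^a+O_\eta\Big(\frac1\nu+\frac1\lambda\Big),\qquad\partial_tv'=\partial_tv+e(z,\nu t)-\bar e(z)-\sum_aQ^ac^a+O_\eta\Big(\frac1\nu+\frac\nu\lambda\Big).$$
At most one index $a$ contributes at each point. Comparing with (2.1) and using (2.2), we see that on $\Omega$ the distance of $(\omega,E_f(v'),Dv')$ from $K^*$ is $O(\eta)+O_\eta(1/\nu+\nu/\lambda)$. This is also true where all the $s_a$ vanish, since $(\tilde\omega,0,\tilde P)\in K^*$. We conclude by choosing $\eta$, $\nu$ and $\lambda$, in this order. ∎

Iterating $\mathcal O\mapsto\mathcal O^+$ gives an increasing sequence of open centred sets, whose union we call $\mathcal O^\infty$. A compact subset of $\mathcal O^\infty$ lies in one of the iterates, so that $(\mathcal O^\infty)^+=\mathcal O^\infty$. These operations act on each slice $\omega=\text{const}$ separately, and we use the same notation when there is no parameter.

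**Definition.** Let $\mathcal U\subset\mathbb M$ be open. A vector $E\in\mathbb R^N$ is *removable at $P$ within $\mathcal U$* if $(E,P)\in(B(0,\varepsilon)\times\mathcal U)^\infty$ for every $\varepsilon>0$.

This property forces $P\in\mathcal U$, and it persists when $\mathcal U$ is enlarged. The following rules hold for each set $(B(0,\varepsilon)\times\mathcal U)^\infty$, and hence for removability.

- **(R1)** At each $P\in\mathcal U$, the removable vectors form a convex set containing $0$.
- **(R2)** If $E'$ is removable at $P'$ for every value $(E',P')$ of a wave at $P$, then its endpoint is removable at $P$.

**Proposition 2.3.** *Let $\mathcal V$ be an open set of pairs $(\omega,P)$, with slices $\mathcal V_\omega\subset\mathbb M$. Suppose that $E$ is removable at $P$ within $\mathcal V_\omega$ for all $(\omega,E,P)\in K(v)$. Then, for every $\varepsilon>0$, there is an $\varepsilon$-modification $v'$ of $v$ such that*
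$$|E_f(v')(z)|<\varepsilon\quad\text{and}\quad Dv'(z)\in\mathcal V_{\omega(z)}\qquad\text{for all }z\in\Omega.$$

**Proof.** Let $\mathcal O=\{(\omega,E,P):|E|<\varepsilon,\ (\omega,P)\in\mathcal V\}$. The compact set $K(v)$ lies in $\mathcal O^\infty$, hence in the $m$-th iterate of $\mathcal O$ for some $m\geq1$. Apply lemma 2.2 $m$ times, with $\varepsilon/m$ in place of $\varepsilon$. ∎

## §3. Removable errors

Our aim is to remove the vectors $\Gamma(P,\beta)$. The first lemma exchanges an error which is linear in the drift of one player for a quadratic one.

**Lemma 3.1.** *Let $P\in\mathbb M$ and $0<\theta\le\frac12$. Let $\gamma_j$ be the only non-zero component of $\gamma\in(\mathbb R^d)^N$. There is a wave with endpoint $A(P)\gamma$ whose values $(E',P')$ at $P$ satisfy the following.*

*a) $E'\in\mathbb R\mathbf e_j$ and $|E'|\le6\theta^{-3}|\gamma_j|^2$.*

*b) $A(P')=A(P)S$, with $S$ block diagonal and $\|S-I\|\le2\theta$.*

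*c) $|P'_{jj}-P_{jj}|\le2|\gamma_j|/\theta$, and $P'_{ll}=P_{ll}$ for $l\ne j$.*

**Proof.** Set
$$\zeta=\frac\gamma{|\gamma_j|},\qquad\varkappa=\frac{|\gamma_j|}{1-\sqrt{1-\theta^2}}\le\frac{2|\gamma_j|}{\theta^2}.$$
With $r=s\theta$, define
$$q=\varkappa r\cos2\pi y_j,\qquad\rho=\frac{\sqrt{1-r^2}}{1+r\cos2\pi y_j}.$$
Both $q$ and $\rho-1$ have zero mean, and $|\rho-1|\le2\theta$. Hence there is a smooth family $W_s$, depending only on $y_j$ and with $W_0=0$, for which
$$Q_{jj}=q\,\zeta_j,\qquad Q_{ij}=(\rho-1)(P_{ij}\cdot\zeta_j)\,\zeta_j\quad(i\ne j),$$
while the other columns of $Q$ vanish. This gives c). It also gives b), the only non-trivial block of $S$ being $I+(\rho-1)\zeta_j\otimes\zeta_j$.

Take $c_s=p(P)-\varkappa\zeta$ and $e_s=\varkappa(1-\sqrt{1-r^2})A(P)\zeta$. Then $e_0=0$ and $e_1=A(P)\gamma$. For $i\ne j$, the $i$-th component of $H(P+Q)-H(P)-Qc_s$ is
$$(P_{ij}\cdot\zeta_j)\big(\rho(\varkappa+q)-\varkappa\big)=(P_{ij}\cdot\zeta_j)\,\varkappa\big(\sqrt{1-r^2}-1\big),$$
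which cancels the $i$-th component of $e_s$. The $j$-th component is $\varkappa q+\frac12q^2$, whose modulus is at most $\frac32\varkappa^2\theta$. Since $(e_s)_j=0$, this proves a). ∎

When $A(P)$ is onto, this exchange can be iterated as in Newton's method. For $0<\theta\le\frac1{10}$ and $b\in(0,\infty)^N$, let $\mathcal K(P,\theta,b)$ be the compact set of the $P'$ such that
$$A(P')=A(P)S\ \text{ with $S$ block diagonal and }\|S-I\|\le5\theta,\qquad|P'_{ll}-P_{ll}|\le\frac{6Nb_l}\theta\ \text{ for all }l.\tag{3.1}$$
Here $S$ is invertible, with $\|S^{-1}\|\le2$. In particular, $\mathcal K(P,\theta,b)\subset\mathcal N$ if $P\in\mathcal N$.

**Lemma 3.2.** *Suppose that $A(P)$ has a right inverse $B$, written $(BE)_l=\sum_iB_{li}E_i$ with $B_{li}\in\mathbb R^d$, such that*
$$\sum_i|B_{li}|\,b_i^2\le\frac{\theta^3}{200N^2}\,b_l\qquad\text{for all }l.\tag{3.2}$$
*If $|\beta_l|\le b_l$ for all $l$, then $\Gamma(P,\beta)$ is removable at $P$ within every open set $\mathcal U\supset\mathcal K(P,\theta,b)$.*

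**Proof.** Fix $\varepsilon>0$ and let $\mathcal S=(B(0,\varepsilon)\times\mathcal U)^\infty$. Set $\theta_m=2^{-m}\theta$ and $\delta_m=2\cdot8^{-m}$. Define $\mathcal K_m$ as in (3.1), with the two bounds replaced by
$$\prod_{0\le n<m}(1+2\theta_n)-1\qquad\text{and}\qquad\sum_{0\le n<m}\frac{2N\delta_nb_l}{\theta_n}.$$
These are at most $e^{4\theta}-1\le5\theta$ and $6Nb_l/\theta$. Thus $\mathcal K_0=\{P\}$ and $\mathcal K_m\subset\mathcal K(P,\theta,b)$. Consider the assertion
$$(*)_m\qquad(A(P')\gamma,P')\in\mathcal S\quad\text{whenever }P'\in\mathcal K_m\text{ and }|\gamma_l|\le\delta_mb_l\text{ for all }l.$$
It holds for large $m$, because then $|A(P')\gamma|<\varepsilon$.

We show that $(*)_{m+1}$ implies $(*)_m$. By (R1), it suffices to treat a vector $\gamma$ with a single non-zero component $\gamma_j$, where $|\gamma_j|\le N\delta_mb_j$. Apply lemma 3.1 at $P'$ with $\theta_m$, and let $(E'',P'')$ be a value of the resulting wave. By b) and c), $P''\in\mathcal K_{m+1}$; write $A(P'')=A(P)S$ as in (3.1). Then $E''=A(P'')\gamma''$ with $\gamma''=S^{-1}BE''$. By a) and (3.2),
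$$|\gamma_l''|\le12N^2\theta_m^{-3}\delta_m^2\,|B_{lj}|\,b_j^2\le\tfrac{48}{200}\,8^{-m}b_l\le\delta_{m+1}b_l.$$
Hence $(E'',P'')\in\mathcal S$, and (R2) gives $(*)_m$.

Finally, $\Gamma(P,\beta)=A(P)\gamma$ with $\gamma=BL(\beta)-\beta$. Since $|\gamma_l|\le2b_l$, the lemma follows from $(*)_0$. ∎

We now dispense with surjectivity and, when $(N,d)\ne(2,1)$, with smallness. In the next lemma $\zeta$ is an $N$-tuple of unit vectors, and for $r\in\mathbb R^N$ we write $r\zeta=(r_l\zeta_l)_l$. If $N\ge3$, let $\mathcal D$ be the set of all pairs $(P,\zeta)$ with $P\in\mathcal N$. If $N=2$, let $\mathcal D$ be the set of the pairs with $P_{12}\notin\mathbb R\zeta_2$ and $P_{21}\notin\mathbb R\zeta_1$.

**Lemma 3.3.** *1) Let $(P,\zeta,r)$ range over a compact subset of $\mathcal D\times\mathbb R^N$. There is a single open set $\mathcal U$, with compact closure in $\mathcal N$, such that $\Gamma(P,r\zeta)$ is removable at $P$ within $\mathcal U$.*

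*2) Let $\mathcal U\subset\mathcal N$ be open and $K\subset\mathcal U$ compact. There is $\delta>0$ such that $\Gamma(P,r\zeta)$ is removable at $P$ within $\mathcal U$ for all $P\in K$, all $\zeta$ and all $|r|\le\delta$.*

**Proof.** We prove both points under the restriction that $r_l=0$ for $l>j$, by induction on $j=0,\dots,N$. For $j=0$ they follow from (R1). Suppose that they hold for $j-1$. By compactness, it suffices to work near a given triple $(P^0,\zeta^0,r^0)$, with $r^0=0$ in the case of point 2).

**Step 1.** We describe a wave which serves for both points. Choose $k\ne j$ with $P^0_{jk}\ne0$, and a cyclic permutation $\tau$ of $\{1,\dots,N\}$ with $\tau(j)=k$. Let $h$ be given by point 1) of lemma 1.2, with $\eta$ so small that $(|r^0|+1)\eta\le|P^0_{jk}|/4$. Let $\Xi$ be the union of the corresponding boxes. From now on we suppose that $|r-r^0|\le1$ and $|P-P^0|\le|P^0_{jk}|/4$.

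For $i\ne j$, the boxes remain disjoint after we forget the variable $y_i$. Thus, for any $R>0$, there are smooth families $w_s^i\in C^\infty(\mathbb T^N)$, independent of $y_i$, such that
$$w_0^i=0,\qquad\nabla w_1^i=R\,\mathbf e_{\tau(i)}\ \text{ on }\Xi.\tag{3.3}$$
We shall choose $R$ and these families in the next steps.

The wave has directions $\zeta$ and is made of two halves. We parametrize each by $s\in[0,1]$, and join them smoothly by a reparametrization.

- In the first half, $W^j=0$, $W^i=w_s^i$ for $i\ne j$, and $\beta=0$.
- In the second half, $W^j=sr_jh$, $W^i=w_1^i$ for $i\ne j$, and $\beta=s\,r\zeta$.

In both halves we take $c=p(P)+\beta$ and $e=\Gamma(P,\beta)$, so that the endpoint is $\Gamma(P,r\zeta)$. Applying (1.1) with $\alpha=c$, first at $P$ and then at $P+Q$, we find that the values are
$$\big(\Gamma(P+Q,\beta-p(Q)),\ P+Q\big).$$
Since $w_s^i$ does not depend on $y_i$, we have $Q_{ii}=0$ for $i\ne j$. Therefore $\beta-p(Q)=r'\zeta$, where $r'=0$ in the first half, while in the second
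$$r_l'=sr_l\quad(l\ne j),\qquad r_j'=sr_j(1-\partial_jh).$$

Call a value *special* if it comes from the second half and from a point $y\in\Xi$. For all the other values, $r_l'=0$ for $l\ge j$, and we shall use the induction hypothesis. For the special values we shall use lemma 3.2, and to this end we look for a right inverse of $A(P+Q)$.

Set $\xi_k=P^0_{jk}/|P^0_{jk}|$ and $\xi_l=\zeta_l$ for $l\ne k$. Consider the square matrix $Z_{il}=A(P+Q)_{il}\cdot\xi_l$. If $Z$ is invertible, then $B_{li}=(Z^{-1})_{li}\,\xi_l$ is a right inverse of $A(P+Q)$. At a special value, (3.3) gives
$$Z=Z^0+R\Pi,\qquad\Pi_{il}=\begin{cases}1&\text{if }i\ne j\text{ and }l=\tau(i),\\0&\text{otherwise.}\end{cases}\tag{3.4}$$
The matrix $Z^0$ does not depend on $R$ and is uniformly bounded. By the choice of $\eta$, we have $(P+Q)_{jk}\cdot\xi_k\ge|P^0_{jk}|/2$ along the whole wave. In particular, $Z^0_{jk}\ge|P^0_{jk}|/2$.

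**Step 2.** We prove point 1). The constants $C$ in this step do not depend on $R$.

At a special value, let $Zu=E$ and set $u^*=\max_{l\ne k}|u_l|$. The rows $i\ne j$ and the row $j$ give, respectively,
$$Ru^*\le|E|+C(u^*+|u_k|),\qquad|u_k|\le C(|E_j|+u^*).$$
For large $R$ it follows that $u^*\le C|E|/R$ and $|u_k|\le C|E_j|+C|E|/R$. Thus $Z$ is invertible, $|B_{kj}|\le C$, and all the other entries of $B$ are bounded by $C/R$.

Let $b^*\ge1$ be an upper bound for $|r'|$; it can be chosen independent of $R$. Take $\theta=\frac1{10}$, $b_k=R^{1/3}$, and $b_l=b^*$ for $l\ne k$. Since $j\ne k$, the left side of (3.2) is bounded for $l=k$, and is $O(R^{-1/3})$ for $l\ne k$. We fix $R>|P^0|$ so large that (3.2) holds and $b_k\ge b^*$.

Next we choose the families $w_s^i$ so that, at the triple $(P^0,\zeta^0,r^0)$, the pair $(P^0+Q,\zeta^0)$ stays in $\mathcal D$. If $N=2$, any choice works, because $Q_{il}\in\mathbb R\zeta_l^0$.

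Let $N\ge3$. By step 1, row $j$ of $A(P^0+Q)$ does not vanish. For $i\ne j$, set $a=(P^0_{il}\cdot\zeta_l^0)_{l\ne i}\in\mathbb R^{N-1}$. If $a=0$, some non-zero $P^0_{il}$ with $l\ne i$ is orthogonal to $\zeta_l^0$; then $Q_{il}$ cannot cancel it, and any choice works. If $a\ne0$, we take $w_s^i$ from point 2) of lemma 1.2, with $m=N-1$ and $a'=R\mathbf e_{\tau(i)}$. Then
$$\big((P^0+Q)_{il}\cdot\zeta_l^0\big)_{l\ne i}=a+\nabla w_s^i\ne0.$$

Keep these functions fixed, and let $(P,\zeta,r)$ vary in a small compact neighbourhood of $(P^0,\zeta^0,r^0)$. The triples $(P+Q,\zeta,r')$ then stay in a compact subset of $\mathcal D\times\mathbb R^N$. By the induction hypothesis, the non-special values are removable within one relatively compact open subset of $\mathcal N$. We enlarge this set so that it contains $\mathcal K(P+Q,\theta,b)$ for all the special values; the union of these sets is compact in $\mathcal N$. By lemma 3.2 the special values are removable too, and (R2) concludes.

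**Step 3.** We prove point 2). Choose $\varrho>0$ with $B(P^0,3\varrho)\subset\mathcal U$. Take $w_s^i=sR\,w^i$, where $w^i$ is a fixed function, independent of $y_i$, with gradient $\mathbf e_{\tau(i)}$ on $\Xi$.

At the triple $(P^0,\zeta^0,0)$ the matrix $Z^0$ is constant. By (3.4), $\det Z$ is a polynomial in $R$ in which $R^{N-1}$ has coefficient $\pm Z^0_{jk}\ne0$. We fix $R>0$ so small that $\det Z\ne0$ and that $|Q|\le\varrho/2$ when $r=0$. For $(P,\zeta,r)$ near $(P^0,\zeta^0,0)$, we then have $|P+Q-P^0|\le\varrho$ along the wave, and $B$ is uniformly bounded at the special values.

Take $\theta$ small, and then $b_1=\dots=b_N$ small. At the special values, (3.2) holds and $\mathcal K(P+Q,\theta,b)\subset\mathcal U$. Since $|r'|\le C|r|$, lemma 3.2 applies to these values if $r$ is small enough. For the other values we use the induction hypothesis, with the compact set $\overline{B(P^0,\varrho)}$. Again (R2) concludes. ∎

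**Proposition 3.4.** *1) Let $(N,d)\ne(2,1)$ and let $K\subset\mathcal F$ be compact. There is an open set $\mathcal U$, with compact closure in $\mathcal N$, such that $E$ is removable at $P$ within $\mathcal U$ for all $(E,P)$ in a neighbourhood of $K$.*

*2) Let $K\subset\mathcal N$ and $K'\subset\mathcal N_0$ be compact, and let $\theta>0$. There is $\delta>0$ with the following property. If $|E|\le\delta$, and either $P\in K$ and $E\ge0$, or $P\in K'$, then $E$ is removable at $P$ within $B(P,\theta)$.*

**Proof.** By compactness, both statements are local.

For 1), let $(E^0,P^0)\in\mathcal F$. The fibre of $\mathcal F$ over $P^0$ is open, and by (1.2) it lies in the convex hull of the range of $\Gamma(P^0,\cdot)$. Hence $E^0$ is interior to the convex hull of finitely many vectors $\Gamma(P^0,\beta^a)$. This remains true after a small change of the $\beta^a$. Since $(N,d)\ne(2,1)$, we may therefore suppose that $\beta^a=r^a\zeta^a$ with $(P^0,\zeta^a)\in\mathcal D$. For $(E,P)$ near $(E^0,P^0)$, the vector $E$ lies in the convex hull of the $\Gamma(P,\beta^a)$. We conclude by point 1) of lemma 3.3 and (R1).

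For 2), let $P^0\in\mathcal N$. We apply point 2) of lemma 3.3 with $\mathcal U=B(P^0,\theta/2)\cap\mathcal N$. It gives $\delta_0>0$ such that, for $P$ near $P^0$ and $|\beta|\le\delta_0$, the vector $\Gamma(P,\beta)$ is removable at $P$ within $B(P,\theta)$. By (1.2) and (R1), the same holds for every point of the cubes
$$\Gamma(P,\beta)+[0,\delta_0^2/8]^N,\qquad|\beta|\le\delta_0/2.$$
Taking $\beta=0$ settles the case $E\ge0$.

If $P^0\in\mathcal N_0$, there is $\beta^0$ with $\Gamma(P^0,\beta^0)<0$. By convexity, $\Gamma(P^0,s\beta^0)<0$ for $0<s\le1$. For small $s$, the cube with $\beta=s\beta^0$ contains a fixed neighbourhood of the origin for all $P$ near $P^0$. ∎

## §4. The Nash system

We now pass from approximate solutions to exact ones. It is essential that the set $\mathcal U$ of proposition 3.4 does not depend on the accuracy of the approximation.

**Proposition 4.1.** *Let $(N,d)\ne(2,1)$, let $f$ be bounded and uniformly continuous, and let $v\in\mathcal C$. Suppose that $E_f(v)=0$ outside a non-empty set $\Delta\subset\Sigma$. Suppose also that, for some $r>0$, the image of*
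$$\Omega=\{z\in\Sigma:\operatorname{dist}(z,\Delta)<2r\}$$
*under $(E_f(v),Dv)$ has its closure in $\mathcal F$.*

*Then, for every $\varepsilon>0$, there is $\tilde v\in\mathcal C$ such that $E_f(\tilde v)=0$, $|\tilde v-v|\le\varepsilon$, and $\tilde v=v$ at $t=0$ and outside $\Omega$. If $f$, $\Delta$ and the first derivatives of $v$ are periodic, so is $\tilde v-v$.*

**Proof.** Let $\Omega'=\{z:\operatorname{dist}(z,\Delta)<r\}$ and $\psi=\min\{1,(2-\operatorname{dist}(\cdot,\Delta)/r)^+\}$. Thus $\psi=1$ on $\Omega'$ and $\psi=0$ outside $\Omega$.

**Step 1.** We fix the constants. Let $K$ be the closure of $(E_f(v),Dv)(\Omega)$, and let $\mathcal U$ be given by point 1) of proposition 3.4. Let $K'$ be the closure of $Dv(\Omega\setminus\Delta)$. It is a compact subset of $\mathcal N_0$, possibly empty.

Choose $\theta_0>0$ so small that the closed $2\theta_0$-neighbourhoods $\hat K$ of $\mathcal U$ and $\hat K'$ of $K'$ lie in $\mathcal N$ and in $\mathcal N_0$ respectively. Set $\theta_m=2^{-m}\theta_0$. Let $\delta_m$ be given by point 2) of proposition 3.4 for $\hat K$, $\hat K'$ and $\theta_m$.

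Finally, choose positive numbers $\varepsilon_m$, $m\ge1$, with
$$2\varepsilon_1\le\min\{\varepsilon,\delta_0\},\qquad3\varepsilon_m\le\delta_m,\qquad2\varepsilon_{m+1}\le\varepsilon_m.$$
We also take $\varepsilon_1$ so small that $E-s\mathbf 1$ is removable at $P$ within $\mathcal U$ whenever $(E,P)\in K$ and $0\le s\le2\varepsilon_1$.

Set $v_0=v$ and $f_m=f+2\varepsilon_m\psi\mathbf 1$. For $m\ge1$ we shall construct an $\varepsilon_m$-modification $v_m$ of $v_{m-1}$ such that
$$|E_f(v_m)-2\varepsilon_m\psi\mathbf 1|<\varepsilon_m\quad\text{on }\Omega.\tag{4.1}$$
The shift from $f$ to $f_m$ keeps the error positive on $\Omega'$.

**Step 2.** We construct $v_1$. Use the parameter $\omega=(\omega_1,\omega_2)=(\min\{\operatorname{dist}(\cdot,\Delta),2r\},Dv)$ and the open set
$$\mathcal V=\{(\omega,P):|P-\omega_2|<\theta_0\}\cup\{(\omega,P):\omega_1<r,\ P\in\mathcal U\}.$$
Let $(\omega,E,P)$ lie in the closure of the image of $\Omega$ under $(\omega,E_{f_1}(v),Dv)$. If $\omega_1<r$, then $E$ is removable at $P$ within $\mathcal U$, by the choice of $\varepsilon_1$. If $\omega_1\ge r$, then $P=\omega_2\in K'$ and $|E|\le2\varepsilon_1\le\delta_0$, so $E$ is removable at $P$ within $B(P,\theta_0)$.

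Proposition 2.3, applied with $f_1$ and $\varepsilon_1$, gives $v_1$ satisfying (4.1). Its gradient is within $\theta_0$ of $\mathcal U$ on $\Omega'$, and within $\theta_0$ of $K'$ on $\Omega\setminus\Omega'$.

**Step 3.** Suppose that $v_1,\dots,v_m$ have been constructed, with
$$|Dv_{n+1}-Dv_n|\le\theta_n\qquad\text{for }1\le n<m.\tag{4.2}$$
Then $Dv_m\in\hat K$ on $\Omega'$, and $Dv_m\in\hat K'$ on $\Omega\setminus\Omega'$. By (4.1),
$$|E_{f_{m+1}}(v_m)|\le3\varepsilon_m\le\delta_m\ \text{ on }\Omega,\qquad E_{f_{m+1}}(v_m)\ge(\varepsilon_m-2\varepsilon_{m+1})\mathbf 1\ge0\ \text{ on }\Omega',$$
and this error vanishes outside $\Omega$. By the choice of $\delta_m$, proposition 2.3 applies with $f_{m+1}$, $\varepsilon_{m+1}$, $\omega=Dv_m$ and $\mathcal V_\omega=B(\omega,\theta_m)$. It gives $v_{m+1}$ satisfying (4.1) and (4.2).

The functions $v_m$ converge uniformly to some $\tilde v$, and $|\tilde v-v|\le\sum_m\varepsilon_m\le\varepsilon$. By (4.2), the gradients $Dv_m$ converge uniformly. By (4.1), so do the derivatives $\partial_tv_m=f-H(Dv_m)+E_f(v_m)$. Hence $\tilde v\in\mathcal C$ and $E_f(\tilde v)=0$. The remaining properties hold for each $v_m$ and pass to the limit. ∎

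**End of the proof of theorem 1.** We start with the necessity of (4). Let $u$ solve (2) and set $\alpha=p(Du)$. Then $\partial_tu+Du\,\alpha=L(\alpha)+f$. We multiply by $\ell$ and use
$$\alpha_j\cdot D_j(\ell\cdot u)-\tfrac12\ell_j|\alpha_j|^2\le\frac{|D_j(\ell\cdot u)|^2}{2\ell_j}\tag{4.3}$$
to see that $u$ satisfies (4).

Now let solutions $u_n$ converge uniformly to $v\in\mathcal C$, and let $z_0$ be an interior point of $\Sigma$. The functions $\ell\cdot(u_n-v)+|z-z_0|_2^2$ have local minima at points $z_n\to z_0$. Thus the first derivatives of $\ell\cdot u_n$ at $z_n$ converge to those of $\ell\cdot v$ at $z_0$. This gives (4) at $z_0$, and by continuity on all of $\Sigma$.

For the converse, define for $\ell\ge0$
$$h_P(\ell)=\sup_\beta\big(-\ell\cdot\Gamma(P,\beta)\big)\in[0,+\infty].$$
This function is sublinear in $\ell$. For $\ell>0$ it is finite and continuous in $P$. By (1.1),
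$$E_f(v)-\Gamma(Dv,\alpha-p(Dv))=\partial_tv+Dv\,\alpha-L(\alpha)-f.$$
Multiplying by $\ell$ and maximizing in $\alpha$, we see that (4) is equivalent to
$$\ell\cdot E+h_P(\ell)\ge0\qquad\text{for all }\ell>0,\tag{4.4}$$
where $(E,P)=(E_f(v),Dv)$. Let $K$ be the closure of the range of $(E_f(v),Dv)$. By hypothesis $K\subset\mathbb R^N\times\mathcal N$, and by continuity (4.4) holds on $K$. It extends to all $\ell\ge0$, because $h_P(\ell+s\mathbf 1)\le h_P(\ell)+s\,h_P(\mathbf 1)$ for $s>0$.

We assert that $(E+\varepsilon\mathbf 1,P)\in\mathcal F$ for all $(E,P)\in K$ and $\varepsilon>0$. The fibre of $\mathcal F$ over $P$ is open, convex, and stable under addition of non-negative vectors. If it did not contain $E+\varepsilon\mathbf 1$, the separation theorem would give $\ell\ge0$ with $\sum_i\ell_i=1$ and $\ell\cdot E+\varepsilon\le-h_P(\ell)$. This contradicts (4.4).

Thus proposition 4.1 applies to $v+\varepsilon t\mathbf 1$, with $\Delta=\Sigma$. It gives a solution of (2) within $\varepsilon(T+1)$ of $v$, and point 2) is proved.

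For point 1), note that $v=g+Mt\mathbf 1$ satisfies (4) whenever $M\ge\sup|f|$. By (3), it also satisfies the other hypotheses of point 2). Each of these functions is therefore a uniform limit of solutions, and so there are infinitely many solutions. ∎

**Remark.** Without (3), there may be no solution at all for large $T$. Let $f=0$, let $g$ be periodic, and suppose that for some $i$
$$\delta:=\max g^i-\min_{x_i}\max_{(x_j)_{j\ne i}}g^i>0.$$
Let $v\in\mathcal C$ solve (2). By Peano's theorem, some equilibrium trajectory of duration $T$ ends at a maximum point of $g^i$. By lemma 1.1, $\sup_xv^i(T,x)\ge\max g^i$.

On the other hand, from any position player $i$ can reach a point realizing the minimum above along a segment of length at most $\sqrt d/2$. Lemma 1.1 then gives $v^i(T,\cdot)\le\max g^i-\delta+d/(8T)$. Hence $T\le d/(8\delta)$.

## §5. The master equation

**Proof of corollary 2.** Set $u^i(t,x)=V(t,x_i,\mu_x)$. By the chain rule for the Lions derivative,
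$$D_ju^i=\delta_{ij}\nabla V(t,x_i,\mu_x)+\tfrac1N\partial_\mu V(t,x_i,\mu_x)(x_j).$$
Thus $u\in\mathcal C$, $u(0,\cdot)=g$, and $\sum_{j\ne i}|D_ju^i|$ is bounded away from zero. We write (6) for $\mu=\mu_x$ and $q=x_1,\dots,x_N$, and set $\alpha_j=\alpha(x_j)$. This gives $\partial_tu+Du\,\alpha\ge L(\alpha)+f$. By (4.3), $u$ satisfies (4), and point 2) of theorem 1 applies. ∎

For theorem 3 we need one solution to start from. We get it by the method of majorants, with a majorant independent of $N$.

**Lemma 5.1.** *Let the data in (7) be real analytic. There are $T_0,C>0$, independent of $N$, such that (2), (5), (7) has a smooth periodic solution $\bar v$ on $[0,T_0]$, with $|D\bar v|\le C$ and $|D\bar v(t,\cdot)-Dg|\le Ct$.*

**Proof.** For a smooth function $u$ on a torus of any dimension, consider $[u](\rho)=\sum_n|\hat u(n)|e^{\rho|n|_1}$ as a power series in $\rho$. We write $\ll$ for the coefficientwise order. If $\partial_a$ runs over all the scalar partial derivatives, then
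$$[uw]\ll[u][w],\qquad\sum_a[\partial_au]=2\pi\,\partial_\rho[u].\tag{5.1}$$
The series $\Phi_0(\rho)=[U^0](\rho)+[U^1](2\rho)+[\phi](2\rho)$ converges near $0$. It majorizes $[f^i]$ and $[g^i]$ for all $i$ and $N$. By the Cauchy–Kovalevskaya theorem, the problem
$$\partial_t\Phi=\Phi_0+4\pi^2(\partial_\rho\Phi)^2,\qquad\Phi(0,\cdot)=\Phi_0$$
has an analytic solution $\Phi=\sum_mt^m\Phi_m(\rho)$ near the origin.

Let $\bar v=\sum_mt^m\bar v_m$ be the formal solution of (2). We assert that $[\bar v_m^i]\ll\Phi_m$ for all $i$ and $m$. Indeed, if this holds for the orders $m$ and $m'$, then (5.1) gives
$$\sum_j[D_j\bar v_m^j\cdot D_j\bar v_{m'}^i]\ll4\pi^2\,\partial_\rho\Phi_m\,\partial_\rho\Phi_{m'},$$
and the assertion follows by comparing the two recursions. Hence the series for $\bar v$ converges, with all its derivatives, on an interval $[0,T_0]$ which depends only on $\Phi$. Moreover,
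$$|Dg|\le2\pi\,\partial_\rho\Phi(0,0),\qquad|D\bar v(t,\cdot)-Dg|\le2\pi\big(\partial_\rho\Phi(t,0)-\partial_\rho\Phi(0,0)\big)\le Ct.\qquad∎$$

**Proof of theorem 3.** All the constants below are independent of $N$.

**Step 1.** We find a region in which the equilibrium $\bar v$ can be improved for all the players at once.

Choose $a\in\mathbb R^d$ with $\xi:=\nabla U^1(a)\ne0$. Let $\bar x$ be a configuration with $\lceil N/2\rceil$ players at $a$ and the others at $0$. Set $\beta_j=\xi$ in the first group and $\beta_j=-\xi$ in the second.

For $j\ne i$ we have $D_jg^i=-\frac1N\nabla U^1(x_i-x_j)$, and $\nabla U^1$ is odd. Thus $D_jg^i(\bar x)\cdot\beta_j$ is $0$ if $i$ and $j$ belong to the same group, and $|\xi|^2/N$ otherwise. Each group has at least $N/3$ players, so that $A(Dg(\bar x))\beta\ge\frac13|\xi|^2\mathbf 1$.

By lemma 5.1 and the Lipschitz continuity of $\nabla U^1$, there are $r\in(0,\frac16)$ and $0<T\le\min\{T_0,1\}$ such that
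$$A(D\bar v(t,x))\beta\ge\tfrac14|\xi|^2\mathbf 1\qquad\text{for }0\le t\le T,\quad|x-\bar x|\le3r.\tag{5.2}$$

**Step 2.** By mollifying a Lipschitz function of $|x-\bar x|=\max_j|x_j-\bar x_j|$, we obtain a smooth periodic function $\psi(x)$ with
$$0\le\psi\le1,\qquad\psi(\bar x)=1,\qquad\sum_j|D_j\psi|\le C/r,$$
supported within distance $r$ of $\bar x+\mathbb Z^{Nd}$. For $0<\kappa\le1$, set $u=\bar v-\kappa t\psi\mathbf 1$. Then $u(0,\cdot)=g$, and $E_f(u)=0$ outside
$$\Delta=[0,T]\times\{x:\operatorname{dist}(x,\bar x+\mathbb Z^{Nd})\le r\}.$$

We have $|Du-D\bar v|\le C\kappa$. Since $|H(P)-H(P')|\le(|P|+|P'|)\,|P-P'|$, we also have $|E_f(u)|\le C\kappa$. For small $\kappa$, (5.2) gives $A(Du)\beta\ge\frac15|\xi|^2\mathbf 1$ in the $2r$-neighbourhood of $\Delta$. In this neighbourhood the rows of $A(Du)$ are therefore bounded away from zero, and
$$E_f(u)-\Gamma(Du,\beta/5)\ge\Big(\frac{|\xi|^2}{25}-\frac{|\xi|^2}{50}-C\kappa\Big)\mathbf 1.$$
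We fix $\kappa$ so small that the right side is positive.

Proposition 4.1 now gives a periodic $C^1$ solution $v^N$ of (2) with $|v^N-u|\le1/N$. Since $u^i(t,\bar x)=\bar v^i(t,\bar x)-\kappa t$, the theorem holds with $\bar v^N=\bar v$ and $\bar x^N=\bar x$. ∎
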